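# Limits of Universal Switching Linear Prediction for Signals With Bounded Differences

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study square-error prediction of individual sequences that start from rest and whose $d$th differences are bounded by $D$, with no separate bound on the amplitude. The competitor may switch $k$ times among linear predictors of order $p\ge d$ and pays no penalty on its coefficients. For bounded signals, Kozat and Singer obtained a regret of order $p\ln n$ per segment, in units of the squared amplitude. We show that in units of $D^2$ an additional term quadratic in $d$ is unavoidable. Let $p,d,k$ be fixed and let the data length $n$ be known. Without transitions, the min–max regret is $(p+\lfloor d^2/2\rfloor+o(1))D^2\ln n$. If the competitors must be stable, with unit roots allowed, the quadratic term disappears from the first segment but returns at every transition: the min–max regret is $(k\lfloor d^2/3\rfloor+O((k+1)p))D^2\ln n$. For stable competitors with $p=d$, one transition therefore raises the coefficient from at most $5p$ to at least $\lfloor p^2/3\rfloor$. For unrestricted competitors and $k\ge1$, our bounds match within an absolute constant factor.**

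***Index Terms*—Integrated signals, lower bounds, prediction, transition diagram, unit roots, universal.**

## I. Introduction

A universal predictor is judged by its regret, which is its accumulated loss minus that of the best competitor chosen in hindsight. For square-error loss and data bounded by $A$, the regret against linear regressors with $p$ coefficients is of order $pA^2\ln n$ [3]–[6]. Kozat and Singer [1] let the competitor change its coefficients at $k$ arbitrary times. They combined restarted predictors along the transition diagram of Willems [2]. To leading order, this costs $pA^2\ln n$ per segment and $2A^2\ln n$ per transition, in addition to a ridge penalty. They also gave a lower bound for the first of these terms. Similar accounting governs the coding of piecewise stationary sources [7] and the tracking of piecewise constant means [8].

The factor $A^2$ is a weakness when the signal has a trend. One experiment in [1] predicts the level of a stock index, which is far larger than its daily changes. We ask whether $A$ can be replaced by a bound on the $d$th difference while keeping a cost of one logarithm per parameter.

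Let $B$ be the delay operator, let $\nabla=1-B$, and fix $p\ge d\ge1$. A signal is *admissible* if
$$x[t]=0\quad(t\le0),\qquad |\nabla^dx[t]|\le D\quad(1\le t\le n).$$
We identify an order-$p$ predictor with its error filter $a(B)=1-\sum_{i=1}^pw_iB^i$. Let $\mathcal A$ be the set of all such filters. Let $\mathcal S\subset\mathcal A$ be the *stable* ones, meaning those with no zero in the open unit disk. Write $\|f\|_I^2=\sum_{t\in I}f[t]^2$. The min–max regret against a class $\mathcal F$ is
$$V_n(\mathcal F,k)=\inf_{\hat x}\sup_x\Big\{\sum_{t=1}^n(x[t]-\hat x[t])^2-\inf_{I_h,\;a_h\in\mathcal F}\sum_h\|a_hx\|_{I_h}^2\Big\}.$$
Here $\hat x$ is a sequential predictor that may know $n$ and $D$, the signal $x$ is admissible, and the $I_h$ partition $[1,n]$ into at most $k+1$ intervals. For fixed $p,d,k$ and $n\to\infty$, we prove the following bounds on the coefficient of $D^2\ln n$.

| Class | Lower bound | Upper bound |
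|---|---|---|
| $\mathcal A$, $k=0$ | $p+\lfloor d^2/2\rfloor$ | $p+\lfloor d^2/2\rfloor$ |
| $\mathcal A$, any $k$ | $(\lfloor k/2\rfloor+1)(p+\lfloor d^2/2\rfloor)$ | $(k+1)(p+\lfloor d^2/2\rfloor)+2k$ |
| $\mathcal S$, any $k$ | $k\lfloor d^2/3\rfloor$ | $k\lfloor d^2/3\rfloor+(4p+2)k+5p$ |

The coefficients in [1] thus survive for $d=1$ and fail for every $d\ge2$. The last row shows that the cost of a switch can be far larger than the cost of solving the static problem again and locating the transition. The reason is that a segment inherits its initial conditions from its predecessor.

The closest earlier result is due to Wei [9]; see also [10]. He considered autoregressions of order $p$ with noise variance $\sigma^2$. With a root of multiplicity $d$ at one and all other roots strictly stable, least squares accumulates an excess error of $(p+d^2+o(1))\sigma^2\ln n$ in probability. This describes one algorithm. The lower bound of Ploberger and Phillips [11] covers general methods, but it allows an exceptional set of parameters of measure zero, and unit-root models form such a set. Our first row shows that, for admissible signals, exactly $\lfloor d^2/2\rfloor$ of the least squares penalty $d^2$ is unavoidable.

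Online prediction of integrated and marginally stable signals is studied in [12] and [13]. Pai and Zheng [14] and Marsden and Hazan [15] obtain logarithmic regret terms by combining differencing or polynomial preconditioning with online least squares. In our setting, the usual determinant bound for ridge regression gives the coefficient $p+d^2+d$. We know of no earlier min–max lower bound with a quadratic term for this problem. The absence of a penalty in our upper bounds relies on the autoregressive structure. For arbitrary regressors in two or more dimensions, no sublinear bound of that kind exists [16].

Section II treats unrestricted competitors and Section III treats stable ones. Each gives an upper bound followed by a lower bound.

## II. Switching Among Unrestricted Predictors

In the proofs we scale to $D=1$ and put $z=\nabla^dx$. Predicting $x[t]$ is equivalent to predicting $z[t]$. The letters $C,c$ denote positive constants that depend only on $p$ in the upper bounds. In the lower bounds they may also depend on the other fixed parameters.

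*Theorem 1:* For $p\ge d\ge1$, $n\ge3$ and all $k\ge0$,
$$V_n(\mathcal A,k)\le D^2\Big\{\big[(k+1)(p+\lfloor d^2/2\rfloor)+2k\big]\ln n+(k+1)(2\ln\ln n+C)\Big\}.$$
One algorithm achieves this for all $k$ simultaneously.

The algorithm mixes $O(\ln n)$ diagonal regularizers. The gain over ordinary ridge regression comes from the shift structure: if a filter $a$ has a small output, then so do $\nabla a,\nabla^2a,\dots$.

*Proof of Theorem 1:* Let $\mathcal P_l$ be the real polynomials of degree less than $l$. Each $a\in\mathcal A$ can be written as $a=\nabla^d-Bb_a$ with $b_a\in\mathcal P_p$. Define the linear functional $y_t(b)=(bx)[t-1]$, so that $(ax)[t]=z[t]-y_t(b_a)$.

For a segment $I=[t_0,t_1]$, put $I'=[t_0+d,t_1]$ and $J=[t_0+2d,t_1]$. Define the quadratic forms
$$Q(b)=\sum_{t\in J}y_t(b)^2,\qquad G=Q/n,$$
and let $Q_0$ be the part of $Q$ coming from the first $p$ times of $J$. The first lemma is a form of the bound of Vovk [3] and Azoury and Warmuth [4].

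*Lemma 1:* Let $\Pi$ be a positive definite form on $\mathcal P_p$ and let $b_0\in\mathcal P_p$. There is a predictor of $z$, started at $t_0$ and with values in $[-1,1]$, whose loss on $I$ is at most
$$\|ax\|_J^2+\Pi(b_a-b_0)+\ln\frac{\det(\Pi+Q)}{\det(\Pi+Q_0)}+2d+p\tag{1}$$
for every $t_1$ and every $a\in\mathcal A$.

*Proof:* Predict zero for the first $2d$ steps. Afterwards, let $L_t$ be the minimum over $b$ of $\Pi(b-b_0)+\sum_{u\in J,\,u\le t}(z[u]-y_u(b))^2$, and let $S_t$ be the quadratic part of this objective. Let $g_t$ be the prediction of the minimizer at time $t-1$, and put $\beta_t=1-\det S_{t-1}/\det S_t$. The least squares update gives $L_t-L_{t-1}=(1-\beta_t)(z[t]-g_t)^2$.

Predict $(1-\beta_t)g_t$, clipped to $[-1,1]$. By convexity, the loss is at most $L_t-L_{t-1}+\beta_t$. Sum this bound, using $\beta_t\le1$ for the first $p$ times and $\beta_t\le\ln(\det S_t/\det S_{t-1})$ for the rest. ∎

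Given $M$ choices of $(\Pi,b_0)$, we combine them as in [1]. Restart with prior probability $1/n$ at each time, and choose uniformly among the $M$ predictors at each start. The aggregating algorithm exceeds the loss of any path by at most $2\ln(1/w)$, where $w$ is the prior weight of the path [3]. For paths with at most $k$ transitions, this is at most
$$2(k+1)\ln M+2k\ln n+2.\tag{2}$$

We next show that large coefficients do not help the competitor.

*Lemma 2:* For each $a\in\mathcal A$ and each $I$, there is $a'\in\mathcal A$ with coefficients bounded by $C$ such that $\|a'x\|_{I'}^2\le\min\{\|ax\|_I^2+C,\;n\}$.

*Proof:* The filter $\nabla^d$ achieves the bound $n$, so it suffices to achieve the other bound. Write $a=\prod_j(1-\rho_jB)$ and set
$$a_1=\prod_{|\rho_j|>2}(B-1/\rho_j),\qquad a_2=\prod_{|\rho_j|\le2}(1-\rho_jB),\qquad R=\prod_{|\rho_j|>2}|\rho_j|.$$
Both polynomials are real with bounded coefficients, and $a=\pm Ra_1a_2$. Put $g=a_2x$ and $f=a_1g=\pm ax/R$.

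Since $|a_1(1)|\ge2^{-p}$, expanding $1/a_1$ at $B=1$ gives $1=v_1a_1+v_2\nabla^d$, where $\deg v_1<d$ and the polynomials $v_1,v_2$ have bounded coefficients. Thus $g=v_1f+v_2a_2z$, and $|g[t]|\le C(\|f\|_I+1)$ on $I'$.

Now solve $a_1g=f$ backward from the end of $I'$. The characteristic roots of this recursion have modulus below $1/2$, so
$$\|g\|_{I'}^2\le C\big(\|ax\|_I^2/R^2+1\big).$$
If $R^2$ exceeds this constant $C$, take $a'=a_2$. Otherwise take $a'=a$. ∎

For $b=\sum_ib_i\nabla^i$ and $N\ge1$, define
$$\|b\|^2=\sum_ib_i^2,\qquad\|b\|_\circ^2=\sum_in^{2(d-i)}b_i^2,\qquad\Pi_N(b)=\|b\|^2+N^{-2}\|b\|_\circ^2.$$
We have $|\nabla^ix[t]|\le n^{d-i}$ for $i\le d$, and $|\nabla^ix[t]|\le2^{i-d}$ for $i>d$. Therefore $G\preceq C\Pi_1$, even on $\mathcal P_{p+d}$. The following estimate is the main step in both upper bounds.

*Lemma 3:* Let $a\in\mathcal A$ have coefficients bounded by $C$ and satisfy $\|ax\|_{I'}^2\le n$. Let $N$ be the least element of $\{1,2,4,\dots\}$ with $N\ge\|a\|_\circ$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $G$ relative to a form $\Pi\succeq c\Pi_N$ on $\mathcal P_p$. Then
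$$\prod_{i>j}(1+\lambda_i)\le Cn^{\lfloor(d-j)^2/2\rfloor},\qquad0\le j\le d.\tag{3}$$

*Proof:* By monotonicity and interlacing of eigenvalues, we may take $\Pi=\Pi_N$ and work on the larger space $\mathcal P_{p+d}$. If $N=1$, all eigenvalues are bounded. We may therefore assume $\|a\|_\circ>N/2$.

Put $l_1=\lfloor(d-j)/2\rfloor$ and $l_2=\lceil(d-j)/2\rceil$, and define
$$U_1=\operatorname{span}\{\nabla^i:d-l_1\le i<p+d\},\qquad U_2=\operatorname{span}\{\nabla^ia:0\le i<l_2\}.$$
Choose a subspace $U\supseteq U_1+U_2$ of codimension $j$, and put $H=\Pi_N+G$. By interlacing, the product in (3) is at most $\det(H|_U)/\det(\Pi_N|_U)$. We compute both determinants in the inner product $\Pi_1$.

For the numerator, the hypothesis on $ax$ gives $H(\nabla^ia)\le C$ for $i<l_2$. Under the substitution $\nabla=s/n$, the norm $\|\cdot\|_\circ$ becomes $n^d$ times the Euclidean norm of the coefficients in $s$. For polynomials of bounded degree, compactness shows that the coefficient norm of a product is at least $c$ times the product of the norms. Hence, for every real vector $u$,
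$$\Big\|\sum_{i<l_2}u_in^i\nabla^ia\Big\|_\circ\ge cN|u|.$$
The Gram determinant of the vectors $\nabla^ia$ is thus at least $cN^{2l_2}n^{-l_2(l_2-1)}$. We apply Hadamard's inequality on $U_2$ and $H\preceq C\Pi_1$ on its orthogonal complement in $U$. Fischer's inequality then gives
$$\det(H|_U)\le CN^{-2l_2}n^{l_2(l_2-1)}.$$

For the denominator, $\Pi_N$ and $\Pi_1$ are both diagonal in the basis $\nabla^i$. So $U_1$ and its orthogonal complement in $U$ are also $\Pi_N$-orthogonal. The complement has dimension $l_2$, and $\Pi_N\succeq N^{-2}\Pi_1$. On $U_1$, the determinant is at least $c\prod_{i=1}^{l_1}n^{-2i}$. Thus
$$\det(\Pi_N|_U)\ge cN^{-2l_2}n^{-l_1(l_1+1)}.$$
Finally, $l_1(l_1+1)+l_2(l_2-1)=\lfloor(d-j)^2/2\rfloor$. ∎

To finish, use Lemma 1 with $b_0=0$ and $\Pi=\Pi_N$, for all powers of two $N\le Cn^d$. This gives $M\le C\ln n$. In each segment, replace the competitor by the filter of Lemma 2, call it $a$, and choose $N$ as in Lemma 3.

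In the basis $\nabla^i$, the coefficients of $b_a=(\nabla^d-a)/(1-\nabla)$ are partial sums of those of $\nabla^d-a$. The weights in $\|\cdot\|_\circ$ decrease with $i$, so $\Pi_N(b_a)\le C$. By (3) with $j=0$, the logarithm in (1) is at most
$$\sum_i\ln(1+n\lambda_i)\le(p+\lfloor d^2/2\rfloor)\ln n+C.$$
Summing over the segments and adding (2) proves Theorem 1. ∎

We now show that the coefficient $p+\lfloor d^2/2\rfloor$ cannot be reduced.

*Theorem 2:* For fixed $p\ge d\ge1$ and $k\ge0$, as $n\to\infty$,
$$V_n(\mathcal A,k)\ge(\lfloor k/2\rfloor+1)\big(p+\lfloor d^2/2\rfloor-o(1)\big)D^2\ln n.$$

The construction splits the $d$ unit roots into two groups. We make $q$ of them mildly explosive, in the sense of [17], and the other $r=d-q$ slightly stable. The stable roots form a notch that keeps the growing modes almost invisible in $z$. Each explosive root must then be learned to an extra precision $n^{-r}$, which costs $2qr\ln n$ in total.

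*Proof of Theorem 2:* Put $\epsilon=1/\ln n$. We begin with a general way to generate data on an interval $I$, given its past.

Let $\Theta$ be $\mathbb R^l$ or a compact convex subset of it, with $l\le p$. Let $\theta\mapsto a_\theta\in\mathcal A$ be affine, and draw $\theta$ from a density $\pi$ on $\Theta$. For $t\in I$, draw $z[t]\in\{-1,1\}$ with conditional mean $\mu[t]$ equal to $y_t(b_{a_\theta})$ clipped to $[-\epsilon,\epsilon]$. Put $\xi=z-\mu$. This is a martingale difference sequence with $|\xi|\le2$, and $a_\theta x=\xi$ whenever clipping is inactive.

Let $2Q$ now denote the Hessian of $L(\theta')=\|a_{\theta'}x\|_I^2$. Let $\mathcal C$ be the event that clipping is active somewhere in $I$. For a number $\Lambda$, let $\mathcal E$ be the event that $\mathcal C$ fails and $\det Q\ge e^\Lambda\pi(\theta)^2$.

*Lemma 4:* Every sequential predictor satisfies
$$\mathbb E\Big[\|z-\hat z\|_I^2-\min\{n,\min_\Theta L\}\Big]\ge(1-\epsilon^2)\Lambda P(\mathcal E)-nP(\mathcal C)-C.$$

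*Proof:* We use the mutual information method [18] with the variational bound of [19]. Let $\bar\mu[t]$ be the mean of $\mu[t]$ given the past samples only. The divergence between two signs with means $\mu,\bar\mu\in[-\epsilon,\epsilon]$ is at most $(\mu-\bar\mu)^2/(2(1-\epsilon^2))$. Let $\mathcal I$ be the mutual information between $\theta$ and the samples in $I$. The chain rule gives
$$\mathbb E\|z-\hat z\|_I^2-\mathbb E\|\xi\|_I^2\ge\mathbb E\|\mu-\bar\mu\|_I^2\ge2(1-\epsilon^2)\mathcal I.$$

Let $\hat\theta$ minimize $L$ on $\Theta$, and put $W=(\theta-\hat\theta)^TQ(\theta-\hat\theta)$. Any data-dependent density $f$ satisfies $\mathcal I\ge\mathbb E\ln(f(\theta)/\pi(\theta))$. Take $f$ to be the average of $\pi$ and the Gaussian density with mean $\hat\theta$ and covariance $Q^{-1}$, or $f=\pi$ if $Q$ is singular. Then
$$2\mathcal I\ge\mathbb E[1_{\mathcal E}(\Lambda-W)]-C.$$

Outside $\mathcal C$, first-order optimality gives $\|\xi\|_I^2-L(\hat\theta)=L(\theta)-L(\hat\theta)\ge W$. On $\mathcal C$, we have $\|\xi\|_I^2-\min\{n,L(\hat\theta)\}\ge-n$. When these bounds are added, the terms in $W$ have a nonnegative sum. ∎

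We also need a notch filter. Let $|\cdot|_1$ and $|\cdot|_2$ denote norms of power series coefficients. Put $\delta=\ln^{-4}n$ and $\phi_0=(1-(1-\delta)B)^r$. Then $\nabla^r/\phi_0=(1-f)^r$, where $f=\delta B/(1-(1-\delta)B)$ has $|f|_1=1$ and $|f|_2\le\sqrt\delta$. Consequently,
$$|1/\phi_0|_1=\delta^{-r},\qquad|\nabla^r/\phi_0-1|_2\le2^r\sqrt\delta.\tag{4}$$
If the first $n$ coefficients of a filter $H$ have Euclidean norm at most $C\sqrt\delta$, Azuma's inequality gives
$$P\Big(\max_{t\le n}|(H\xi)[t]|>\epsilon/2\Big)\le2ne^{-c\ln^2n}=o(1/n).\tag{5}$$

*The prior for $k=0$.* Let $q=\lfloor d/2\rfloor$ and $r=d-q\ge1$. Fix $\kappa\in(0,1/2)$ and put $\ell=\lceil n/((r+\frac12-\kappa)\ln n)\rceil$. Draw independent uniform variables
$$\nu_j\in[1+(2j-1)\delta,\,1+2j\delta]\quad(1\le j\le q),\qquad\omega_i\in[-\delta^{r+1},\delta^{r+1}]\quad(1\le i\le p-q),$$
and set
$$\rho_j=1+\nu_j/\ell,\qquad\psi=\prod_j(1-\rho_jB),\qquad\phi=\phi_0+\sum_i\omega_iB^i,\qquad a=\phi\psi.$$
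Then $\rho_j^n=n^{r+1/2-\kappa+o(1)}$. Also $|\phi_0/\phi-1|_1\le C\delta$, so $\phi$ has no zero in the closed unit disk and satisfies (4) up to constant factors.

We apply Lemma 4 on $I=[1,n]$, with $\Theta=\mathbb R^p$ and $\theta$ the coefficient vector of $a$. The map $(\rho,\omega)\mapsto\theta$ is injective. Its partial derivatives are $-Ba/(1-\rho_jB)$ and $B^i\psi$. Evaluation at the points $1/\rho_j$ shows that they are linearly independent. The density of $(\rho,\omega)$ is $n^{q+o(1)}$. Outside $\mathcal C$, a change of variables therefore gives
$$\det Q/\pi(\theta)^2=n^{-2q+o(1)}\det\Gamma,\tag{6}$$
where $\Gamma$ is the Gram matrix on $I$ of the sequences $u_j=B\xi/(1-\rho_jB)$ and $g_i=B^i\xi/\phi$.

*Clipping is rare.* Up to and including the first clipping time, the unclipped mean is $(\nabla^d/a-1)\xi$. By partial fractions,
$$\frac{\nabla^d}{a}=\frac{\nabla^r}{\phi}+\frac B\phi\sum_j\beta_j\frac{\nabla^r}{1-\rho_jB},\qquad\beta_j=\frac{(\rho_j-1)^q}{\prod_{i\ne j}(\rho_j-\rho_i)}.$$
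Here $|\beta_j|\le n^{-1+o(1)}$. The coefficient of $B^t$ in $\nabla^r/(1-\rho_jB)$ is bounded for $t<r$. For $r\le t\le n$, it equals $(\rho_j-1)^r\rho_j^{t-r}\le n^{1/2-\kappa+o(1)}$. The first $n$ coefficients of the second term thus have Euclidean norm at most $n^{-\kappa+o(1)}$. Applying (5) conditionally on $\theta$ gives $P(\mathcal C)=o(1/n)$.

*The determinant is large.* Put $Z_j=\sum_{t=1}^n\rho_j^{-t}\xi[t]$. Summing a geometric series gives $|u_j[t]-\rho_j^{t-1}Z_j|\le2\ell$. The increments of $Z_j$ are bounded, and their conditional variances sum to $(1+o(1))\ell/2$. By the martingale central limit theorem [20], all $|Z_j|$ exceed $\sqrt\ell/\ln n$ with probability $1-o(1)$. On this event,
$$|\rho_j^{t-1}Z_j|\ge n^{r+1-\kappa-o(1)}$$
at each of the last $q\ell$ times.

Split these times into $\ell$ progressions of length $q$ and step $\ell$. On a progression starting at $t$, divide $u_j$ by $\rho_j^{t-1}Z_j$. The resulting $q\times q$ matrix is within $O(n^{-1/2})$ of a Vandermonde matrix, whose nodes $\rho_j^\ell$ are bounded and separated by $c\delta$. Its least singular value is thus at least $n^{-o(1)}$. Summing over the progressions gives
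$$\Big\|\sum_j\alpha_ju_j\Big\|_I^2\ge n^{2r+3-2\kappa-o(1)}|\alpha|^2\quad\text{for all }\alpha.\tag{7}$$

Next consider $f=\sum_j\alpha_ju_j+\sum_i\alpha'_ig_i$ with $|\alpha'|=1$. We claim that, with probability $1-o(1)$, all such $f$ satisfy $\|f\|_I^2\ge cn$. We may suppose that $\|f\|_I^2\le n$. Since $|g_i[t]|\le n^{o(1)}$, (7) forces $|\alpha|=o(1)$. Hence $af=\chi\xi$, where
$$\chi=\psi\sum_i\alpha'_iB^i+\sum_j\alpha_j\frac{Ba}{1-\rho_jB}$$
has degree at most $p$ and $|\chi|_2\ge c$.

The matrix $n^{-1}\sum_t\xi[t-i]\xi[t-i']$, $0\le i,i'\le p$, tends to the identity in probability. Indeed, $\xi[t]^2=1+O(\epsilon)$, and the off-diagonal sums are martingales with bounded increments. Therefore $C\|f\|_I^2\ge\|af\|_I^2\ge cn$, which proves the claim.

By (7) and the Schur complement formula, $\det\Gamma\ge n^{q(2r+3-2\kappa)+p-q-o(1)}$. By (6), Lemma 4 applies with $P(\mathcal E)\to1$ and
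$$\Lambda=(p+2qr-2q\kappa-o(1))\ln n.$$
Since $2qr=\lfloor d^2/2\rfloor$ and $\kappa$ is arbitrary, this proves the case $k=0$.

*General $k$.* One additional segment can return the signal to rest at negligible cost. Let $m=\lfloor n/\ln^4n\rfloor$, and take any admissible signal of length $m$. Put $\tau=m\ln m$ and $e=\nabla+B/\tau$, and continue the signal by $e^dx=0$.

For $i<d$, the sequence $v_i=e^ix$ is bounded by $Cm^{d-i}\le C\tau^{d-i}/\ln m$ up to time $m$. It satisfies $v_i[t]=(1-1/\tau)v_i[t-1]+v_{i+1}[t]$. Descending induction on $i$ gives
$$|v_i[m+t]|\le C\tau^{d-i}\exp(-t/(2\tau))/\ln m.$$
Hence $z=(e-B/\tau)^dx$ is $O(1/\ln m)$ on the continuation. After $\lceil\tau\ln^2m\rceil$ steps the samples are $o(1)$, and we append $p$ zeros. The whole continuation is admissible, and the filter $e^d$ loses $o(1)$ on it.

Now concatenate $\lfloor k/2\rfloor+1$ independent copies of the length-$m$ construction, separated by such continuations. This uses at most $k$ transitions and $o(n)$ samples. Pad with leading zeros, which cost the competitor nothing. Since $\ln m\sim\ln n$, Theorem 2 follows. ∎

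### A. Algorithmic Description

The predictor of Theorem 1 runs one least squares recursion for each starting time and each value of $N$. Its regressors are $\nabla^ix[t-1]/D$ for $0\le i<p$, and its regularizer has diagonal entries $1+n^{2(d-i)}/N^2$. The recursions are weighted along a transition diagram as in [1]. For fixed $p$, this takes $O(n\ln n)$ arithmetic operations per sample, or $O(\ln n)$ if only the case $k=0$ is required.

## III. Switching Among Stable Predictors

The quadratic term in Theorem 2 comes from explosive competitors. We now ask how much of it remains when they are excluded.

*Theorem 3:* For $p\ge d\ge1$, $n\ge3$ and all $k\ge0$,
$$V_n(\mathcal S,k)\le D^2\Big\{\big[k\lfloor d^2/3\rfloor+(4p+2)k+5p\big]\ln n+C(k+1)\Big\}.$$

The first segment has no quadratic term, because the signal starts from rest. In a later segment, stability ensures that the largest directions of the regressors are partly visible in the first few samples.

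*Proof of Theorem 3:* Put $\gamma=1-1/n$. For $a\in\mathcal S$ and $b\in\mathcal P_p$, write $b/a=\sum_tf_tB^t$ and define
$$\Pi^a(b)=n\sum_{t\ge0}\gamma^{2t}f_t^2=\frac n{2\pi}\int_{-\pi}^{\pi}\Big|\frac{b(\gamma e^{\mathrm i\omega})}{a(\gamma e^{\mathrm i\omega})}\Big|^2d\omega.$$

Write $a=\prod_{j=1}^p(1-\rho_jB)$ with $|\rho_j|\le1$. Round the real and imaginary parts of each $\rho_j$ toward zero, to multiples of $n^{-3/2}$. This gives one of $M\le Cn^{3p/2}$ filters $\bar a\in\mathcal S$. On the circle of radius $\gamma$, every factor has modulus at least $1/n$, so $a/\bar a$ and $\bar a/a$ are both $1+O(n^{-1/2})$. Thus $\Pi^{\bar a}$ and $\Pi^a$ agree within constant factors, and $\Pi^{\bar a}(b_a-b_{\bar a})\le C$.

We combine the predictors of Lemma 1 with parameters $(\Pi^{\bar a},b_{\bar a})$. By (2), this costs
$$[3p(k+1)+2k]\ln n+C(k+1).\tag{8}$$
Consider a segment $I$ with competitor $a$. Since $\nabla^d\in\mathcal S$, we may assume $\|ax\|_I^2\le n$. We may also assume $|J|>p$, since shorter segments cost $O(1)$. In $\Pi^a$-orthonormal coordinates, (1) bounds the regret on $I$ by
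$$p\ln n+\ln\frac{\det(\mathbf I+G)}{\det(\mathbf I+Q_0)}+C.\tag{9}$$

*The state recursion.* Define $Tb=(b-b(0)a)/B\in\mathcal P_p$. The coefficients of $Tb/a$ are $f_1,f_2,\dots$, so $\|T\|\le1/\gamma$. Moreover,
$$y_{t+1}(b)=y_t(Tb)+b(0)(ax)[t],\qquad b(0)^2\le\Pi^a(b)/n.$$
Let $F$ be the adjoint of $T$, and put $\bar y_t=F^{t-t_0}y_{t_0}$. Since $\gamma^{-n}\le C$ and $\sum_{t\in I}|(ax)[t]|\le n$, we have $|y_t-\bar y_t|\le C\sqrt n$. Define $\bar G$ and $\bar Q_0$ with $\bar y_t$ in place of $y_t$. Then
$$G\preceq2\bar G+Cn\mathbf I,\qquad\bar Q_0\preceq2Q_0+Cn\mathbf I.\tag{10}$$
In the first segment, $y_1=0$ and so $\bar G=0$. There (9) is at most $2p\ln n+C$. It remains to treat the later segments. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $G$.

*The largest eigenvalues.* For integers $0\le\tau_1<\dots<\tau_i\le n$,
$$\det[X_\alpha^{\tau_\beta}]=S(X_1,\dots,X_i)\det[X_\alpha^{\beta-1}],$$
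where $S$ is a Schur polynomial of degree at most $in$. Its coefficients are nonnegative and sum to $\prod_{\alpha<\beta}(\tau_\beta-\tau_\alpha)/(\beta-\alpha)\le n^{i(i-1)/2}$ [21, Ch. I].

Substitute for $X_\alpha$ the operator $F$ acting on the $\alpha$th factor of an $i$-fold tensor product. These operators commute and have norm at most $1/\gamma$. Applying the identity to $u^{\otimes i}$, for any vector $u$, yields
$$|F^{\tau_1}u\wedge\dots\wedge F^{\tau_i}u|\le Cn^{i(i-1)/2}\,|u\wedge Fu\wedge\dots\wedge F^{i-1}u|.$$
Take $u=\bar y_{t_0+2d}$, and let $e_i$ denote the $i$th elementary symmetric function of the eigenvalues. The Cauchy–Binet formula gives $e_i(\bar G)\le Cn^{i(i-1)}e_i(\bar Q_0)$. Together with (10), this shows that
$$\prod_{i\le j}(1+\lambda_i)\le Cn^j\sum_{i=0}^je_i(\bar G/n)\le Cn^{j^2}\det(\mathbf I+\bar Q_0/n)\le Cn^{j^2}\det(\mathbf I+Q_0).\tag{11}$$

*The remaining eigenvalues.* We check that $\Pi^a\succeq c\Pi_N$, with $N$ as in Lemma 3. Since $|a|\le2^p$ on the circle, $\Pi^a(b)\ge c\|b\|^2$.

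On the arc $B=\gamma e^{\mathrm i\omega/n}$, $|\omega|\le1$, the variable $s=n(1-B)$ is bounded. Hence $|a|\le Cn^{-d}N$ there. Lagrange interpolation at $p$ separated values of $s$, averaged along the arc, gives $\int_{-1}^1|b|^2d\omega\ge cn^{-2d}\|b\|_\circ^2$. Thus $\Pi^a(b)\ge cN^{-2}\|b\|_\circ^2$ as well, and Lemma 3 applies.

By (3) and (11), the expression (9) is at most
$$\big(p+j^2+\lfloor(d-j)^2/2\rfloor\big)\ln n+C.$$
Let $j$ be the integer nearest to $d/3$. Then
$$j^2+\tfrac12(d-j)^2=\tfrac13d^2+\tfrac32(j-d/3)^2\le\tfrac13d^2+\tfrac16<\lfloor d^2/3\rfloor+1.$$
Each later segment therefore costs at most $(p+\lfloor d^2/3\rfloor)\ln n+C$. Adding (8) proves Theorem 3. ∎

The quadratic term in Theorem 3 is necessary at every transition.

*Theorem 4:* For fixed $p\ge d\ge1$ and $k\ge0$, as $n\to\infty$,
$$V_n(\mathcal A,k)\ge V_n(\mathcal S,k)\ge\big(k\lfloor d^2/3\rfloor-o(1)\big)D^2\ln n.$$

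In the construction, the first segment builds up $q$ large, slowly decaying modes. Each transition then perturbs their dynamics in a way that barely changes the filter output at the transition itself. Because the modes are large, the predictor must relearn their dynamics to high precision.

*Proof of Theorem 4:* The zero signal shows that $V_n\ge0$, so assume $d\ge2$ and $k\ge1$. By padding with leading zeros, we may take $n=(k+1)m$. The segments are $I_h=(hm,(h+1)m]$ for $0\le h\le k$. Let $r\ge1$ be the integer nearest to $d/3$, and put $q=d-r$. Then
$$2qr-r^2=\tfrac13d^2-3(r-d/3)^2=\lfloor d^2/3\rfloor.\tag{12}$$
Fix $\kappa\in(0,1/2)$, and put $\eta=m^{-\kappa}$ and $K=m^{r-1/2}$. Let $\delta$ and $\phi_0$ be as in (4), with the present $r$.

*The competitors.* Define
$$Y[t]=\big(m^{i-q}\nabla^ix[t]\big)_{0\le i<q},\qquad\gamma_j=(1+j/m)^{-1}\quad(1\le j\le q).$$
For $\theta\in\mathbb R^q$, set
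$$\psi_\theta=\prod_{j=1}^q(1-\gamma_jB)-B\sum_{i<q}\theta_im^{i-q}\nabla^i,\qquad a_\theta=\phi_0\psi_\theta.$$
Expand the product using $1-\gamma_jB=\nabla+(1-\gamma_j)B$. This gives a vector $\vartheta$ with $|\vartheta|\le C$ such that, for every signal,
$$\nabla^qx[t]=(\psi_\theta x)[t]+(\vartheta+\theta)^TY[t-1].\tag{13}$$
Uniformly for $|\theta|\le k\eta$, the polynomial $m^q\psi_\theta(1-s/m)$ has degree at most $q$ and converges coefficientwise to $\prod_j(s+j)$. For large $m$, its zeros have negative real part. Hence $a_\theta\in\mathcal S$.

*The first segment.* Let $X[t]=m^{d-1/2}\sum_j\gamma_j^t$. Then $\psi_0X=0$, and the vector $Y$ formed from $X$ is
$$\bar Y[t]=K\Big(\sum_j(-j)^i\gamma_j^t\Big)_{0\le i<q}.$$
Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. For $t\le m$, set $x[t]=\chi(t/m)X[t]$. The product rule gives
$$|\nabla^ix[t]|\le Cm^{d-i-1/2}\tag{14}$$
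for $t\le m$ and $i\le d$. This segment is thus admissible, and $\nabla^d\in\mathcal S$ loses only $O(1)$ on it.

*The later segments.* Put $\theta^{(0)}=0$. At the start of $I_h$, $h\ge1$, draw $\theta^{(h)}$ uniformly from the ellipsoid
$$\Theta_h=\big\{\theta:(\theta-\theta^{(h-1)})^TW_h(\theta-\theta^{(h-1)})\le\eta^2\big\},\qquad W_h=\mathbf I+\sum_{t=hm-r+1}^{hm}Y[t-1]Y[t-1]^T.$$
Generate the samples in $I_h$ as in Lemma 4, and put $\xi[t]=0$ for $t\le m$. Every point of $\Theta_h$ has norm at most $k\eta$ and so defines a stable filter.

*Estimates along the trajectory.* The next three estimates are deterministic. They hold as long as $a_{\theta^{(h)}}x=\xi$ on the successive segments, with $|\xi|\le2$.

First, let $g=\xi/\phi_0$ and $g_h=\psi_{\theta^{(h)}}x$. By (4), $|g[t]|\le m^{o(1)}$. We claim that
$$|g_h[t]-g[t]|\le\eta m^{o(1)},\qquad hm-r<t\le(h+1)m.\tag{15}$$
At the last $r$ times of $I_0$, both $g_0$ and $g$ vanish. At the $r$ times preceding $I_h$, the definition of $\Theta_h$ gives $|g_h-g_{h-1}|\le\eta$. On $I_h$, we have $\phi_0(g_h-g)=0$, and this recursion enlarges its $r$ initial values by a factor of at most $C\delta^{-r}$. Induction on $h\le k$ proves (15).

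Second, let $E=Y-\bar Y$, so that $E[m]=0$. Subtract (13) for $X$ with $\theta=0$ from (13) for $x$ with $\theta=\theta^{(h)}$. Since $m\nabla E_i=E_{i+1}$ for $i<q-1$, we obtain
$$m|E[t]-E[t-1]|\le|E[t]|+C|E[t-1]|+C\eta K+m^{o(1)}.$$
As $K\ge\sqrt m$, the discrete Gronwall inequality gives, for $t\ge m$,
$$|Y[t]-\bar Y[t]|\le C\eta K+m^{o(1)}=o(K).\tag{16}$$

Third, (14) continues to hold after time $m$ for all $i<d$. For $i<q$, this follows from (16). For $t\in I_h$ and $0\le l\le r$, differencing (13) gives
$$\nabla^{q+l}x[t]=\nabla^lg_h[t]+(\vartheta+\theta^{(h)})^T\nabla^lY[t-1].\tag{17}$$
If (14) holds for all $i<q+l$, then
$$|\nabla^lY|\le CKm^{-l}.\tag{18}$$
For $l<r$, the bound $Km^{-l}\ge\sqrt m$ also dominates $|\nabla^lg_h|\le m^{o(1)}$, so (14) holds for $i=q+l$. By induction, (18) holds for all $l\le r$. Taking $l=r$ in (17) and using (15), we conclude that
$$|z[t]-\nabla^rg[t]|\le m^{-\kappa+o(1)}.\tag{19}$$

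*Clipping is rare.* Suppose that no clipping has occurred before time $t$. The unclipped mean is the value that $z[t]$ would take if the recursion were continued with $\xi[t]=0$. By (19), it is within $m^{-\kappa+o(1)}$ of $((\nabla^r/\phi_0-1)\xi)[t]$. By (4) and (5), the probability of clipping anywhere is $o(1/n)$.

*The determinants.* Assume that there is no clipping. The regressor multiplying $\theta$ in $(a_\theta x)[t]$ is $(\phi_0Y)[t-1]$. By (18), it equals $\delta^rY[t-1]+O(K/m)$. By (16), the matrix $Q$ of Lemma 4 on $I_h$ is therefore
$$Q=\delta^{2r}K^2m\Big(\int_h^{h+1}v(u)v(u)^Tdu+o(1)\Big),\qquad v_i(u)=\sum_{j=1}^q(-j)^ie^{-ju}.$$
The functions $v_i$ are linearly independent, so $\det Q\ge m^{2qr-o(1)}$.

The $r$ vectors in $W_h$ are fixed linear combinations of $\nabla^lY[hm-1]$, $0\le l<r$. By (18) and Hadamard's inequality,
$$\det W_h\le C\prod_{l<r}(1+K^2m^{-2l})\le Cm^{r^2}.$$
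The square of the uniform density on $\Theta_h$ is thus at most $Cm^{r^2+2q\kappa}$. So in every segment, the event $\mathcal E$ of Lemma 4 has probability $1-o(1)$ for
$$\Lambda=(2qr-r^2-2q\kappa-o(1))\ln m.$$

Apply Lemma 4 to each $I_h$, conditionally on the earlier samples and parameters, and take expectations. The competitor can achieve $\min\{n,\min_{\Theta_h}L\}$ within $\mathcal S$, since $\nabla^d$ loses at most $n$. The expected total regret is therefore at least $k\Lambda-o(\ln n)$. Letting $\kappa\to0$ and using (12) proves Theorem 4. ∎

## IV. Conclusion

With the data length known, the amplitude in the bound of [1] can be replaced by a bound on the first difference at no cost in the leading coefficient. For differences of order $d\ge2$, the coefficient of the static problem rises from $p$ to exactly $p+\lfloor d^2/2\rfloor$. Restricting the competitors to stable filters removes the quadratic term from the first segment, but each transition still costs $(d^2/3+O(p))D^2\ln n$.

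Two constants remain undetermined. For stable competitors, we have not identified the term that is linear in $p$. For unrestricted competitors, Theorems 1 and 4 place the coefficient of $kd^2D^2\ln n$ between $1/3$ and $1/2$.
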